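# Sample-Size Thresholds for the Oracle Property in Mode-Wise Low-Rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex penalties on the singular values of an unfolding have been studied in tensor-on-tensor regression under restricted strong convexity. We determine how far the sample size can fall below what that assumption requires. Let the covariates be $d\times m$ matrices, let $p=dm$, and let the coefficient have rank $r<d$ along the mode of size $d$. Two numbers $\theta\le\psi$ describe how the coefficient is spread over the responses. With fewer than $rm+(d-r)\theta$ samples, no design makes the model locally identifiable. With more than $rm+(d-1)\theta$ samples, almost any design and a strong enough signal, the global minimizers of suitably tuned SCAD and MCP objectives are the least squares estimators of known rank. Under standard Gaussian design, convex penalties on the same singular values need order $rm+d\psi$ samples, and the nuclear norm attains this order without noise. The ratio of the two orders is $O(\sqrt p)$, and this is sharp. We construct coefficients for which, at a polynomially large signal-to-noise ratio, SCAD and MCP need $O(\sqrt p)$ samples while every such convex penalty needs $\Omega(p)$.

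## 1. Introduction

Tensor-on-tensor regression relates an array of responses to an array of covariates through a coefficient tensor (Lock, 2018). This tensor usually has far more entries than there are samples, so it is often assumed to have a low-rank unfolding. Raskutti et al. (2019) analyzed convex penalties for such structures, and Luo & Zhang (2024) analyzed rank-constrained algorithms. Wang et al. (2025) proposed applying SCAD (Fan & Li, 2001) or MCP (Zhang, 2010) to the singular values of one unfolding, aiming at an oracle property that convex penalties lack.

These analyses rest on curvature conditions. As stated, the restricted strong convexity assumption of Wang et al. holds on an open set, which forces $n\ge p$. Even restricted isometry on rank-one tensors forces $n\ge d$. Neither requirement improves when each sample carries more responses.

Sharp answers are known in two neighboring models. For a scalar response, about $r(d+m-r)$ Gaussian samples identify the coefficient (Eldar et al., 2012), and about three times as many suffice for the nuclear norm (Chandrasekaran et al., 2012). For row-sparse coefficients with many responses, identifiability improves with the rank of the coefficient (Davies & Eldar, 2012), and the group Lasso is governed by a sparsity-overlap function (Obozinski et al., 2011). Under standard Gaussian design, convexity costs a constant factor in the first model and at most a logarithmic factor in the second.

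In this paper, we find the corresponding thresholds for every mode-wise low-rank coefficient. We prove a lower bound for all estimators and show that, for strong signals, SCAD and MCP meet it within a factor $1+r/d$, up to rounding. The threshold can be as small as order $p^{1/3}$. We then find the order of the threshold for convex spectral penalties under Gaussian design. Here convexity can cost a factor of order $\sqrt p$, and never more. As in Wang et al. (2025), the nonconvex estimator is a global minimizer. All proofs are in Appendix A.

## 2. Preliminary

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A best rank-$j$ approximation of $A$ is $A_{[j]}$. The orthogonal projection onto a subspace $S$, or onto the column space of a matrix $S$, is $P_S$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

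**Tensor Unfolding.** We identify a $d\times m\times q$ tensor with its mode-1 unfolding $A\in\mathbb R^{d\times mq}$. Rank, singular values and column space refer to this matrix. Each row of $A$ is read as an $m\times q$ matrix. Stacking these matrices gives a second unfolding $\bar A\in\mathbb R^{dm\times q}$. For $M\in\mathbb R^{q\times q}$, the tensor $A\circ M$ has second unfolding $\bar AM$.

## 3. Problem Formulation

### 3.1. Tensor Regression

Let the penalized mode be a covariate mode of size $d$. Merge the other covariate modes into one of size $m$, and the response modes into one of size $q$. The model becomes
$$Y=\mathfrak X(A^\star)+E,\qquad \mathfrak X(A)=X\bar A,\qquad X\in\mathbb R^{n\times p},\quad p=dm. \tag{1}$$
The design is *standard Gaussian* if $X$ has independent $N(0,1)$ entries. The noise is *Gaussian of level $\eta$* if $E$ has independent $N(0,\eta^2)$ entries and is independent of $X$.

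Let $A^\star=U\Sigma V^\top$ have rank $r$, where $1\le r<d$, and smallest nonzero singular value $\sigma$. Put
$$L=\max\{1,\|X\|^2/n\},\qquad \xi=\|E\|_F/\sqrt n .$$

If the penalized mode were a response mode, $n\ge p$ would be necessary. A kernel vector of $X$ could then be added without changing the data or increasing the rank.

### 3.2. Nonconvex Regularization

The estimator of Wang et al. (2025) minimizes
$$F(A)=\mathcal L(A)+\sum_i\rho_\lambda(\sigma_i(A)),\qquad \mathcal L(A)=\frac1{2n}\|Y-\mathfrak X(A)\|_F^2, \tag{2}$$
where $\rho_\lambda$ is SCAD or MCP with parameters $\lambda>0$ and $a$. We use only the following properties. The function $\rho_\lambda$ is concave on $[0,\infty)$ and vanishes at $0$. Beyond $\nu=a\lambda\ge\lambda$, it equals a constant $\rho_\infty\in[\lambda\nu/2,\lambda\nu]$.

### 3.3. The Oracle Estimator

An *oracle estimator* is a minimizer of $\mathcal L$ among tensors of rank at most $r$. The tangent space at $A^\star$ is
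$$T=T_1\oplus T_2,\qquad T_1=\{UB\},\qquad T_2=\{WV^\top:U^\top W=0\}.$$
Its dimension is $r(d+mq-r)$. Let $J=P_T\mathfrak X^*\mathfrak XP_T$, acting on $T$. When $J$ is invertible, the linearized oracle error is $\Delta^{\rm lin}=J^{-1}P_T\mathfrak X^*(E)$. Under Gaussian noise, its mean square given $X$ is $\eta^2\operatorname{tr}J^{-1}$.

Theorem 6 of Wang et al. (2025) compares instead with an oracle that knows both $U$ and $V$, and states a dimension-free rate. That rate conflicts with the lower bound of Candès & Plan (2011) already for $q=1$. Their equation (47) splits the space into two subspaces that together omit the off-diagonal blocks of $T$. We therefore use the known-rank oracle.

## 4. Main Theory

### 4.1. Preliminaries

Read the columns of $V$ as orthonormal matrices $V_1,\dots,V_r\in\mathbb R^{m\times q}$, and let $\mathcal V$ be their span. For a subspace $Z\subseteq\mathbb R^q$, let $\mathcal V_Z$ consist of the members of $\mathcal V$ whose rows lie in $Z$. Define the *density* $\theta$ and the *overlap* $\psi$ by
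$$\theta=\max_{Z\ne0}\frac{\dim\mathcal V_Z}{\dim Z},\qquad \psi=\|\Psi\|,\qquad \Psi=\sum_{l=1}^rV_l^\top V_l .$$
Both depend only on $\mathcal V$, and
$$1/m\le\theta\le\psi\le\min\{r,m\}. \tag{3}$$
The overlap adapts the function of Obozinski et al. (2011). The density is a slope of the kind used in quiver stability (King, 1994).

For $q=1$, both equal $r$. For $r=1$, they are the reciprocals of the rank and the stable rank of $V_1$.

The *trimmed overlap* $\psi_{\rm tr}\le\psi$ is the minimum of $\|P\Psi P\|$ over orthogonal projections $P$ of $\mathbb R^q$ satisfying $\|BP\|_F^2\ge\frac12\|B\|_F^2$ for all $B\in\mathcal V$.

### 4.2. Sample Size Analysis

#### 4.2.1. Arbitrary Estimators

Put $n_\star=rm+(d-r)\theta$.

**Theorem 1 (Lower bound).** *Suppose $n<n_\star$.*

*(i) For every design and every $0<t\le\sigma/2$, there are rank-$r$ tensors $A_\pm$ within Frobenius distance $2t$ of $A^\star$ such that $\mathfrak X(A_+)=\mathfrak X(A_-)$ and $\|A_+-A_-\|_F=2t$.*

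*(ii) Fix any design distribution and any neighborhood of $A^\star$ among rank-$r$ tensors. Under Gaussian noise, the minimax mean squared error over that neighborhood is $\Omega(\eta)$ as $\eta\to0$.*

An oracle rate is of order $\eta^2$. Thus no signal strength condition gives such a rate locally uniformly below $n_\star$.

#### 4.2.2. Nonconvex Regularization

**Theorem 2 (Oracle property).** *Suppose $n>rm+(d-1)\theta$ and $X$ has a density on $\mathbb R^{n\times p}$. Almost surely there is $\alpha>0$, depending only on $X$ and $A^\star/\sigma$, with the following property. For every noise matrix $E$, if*
$$\lambda\ge4\sqrt L\,\xi,\qquad \sigma\ge4\sqrt{rL}\,\nu/\alpha, \tag{4}$$
*then the minimizers of (2) exist and are exactly the oracle estimators. Each satisfies*
$$\|\widehat A-A^\star\|_F\le\frac{2\xi}{\alpha},\qquad \|\widehat A-A^\star-\Delta^{\rm lin}\|_F\le\frac{12L\xi^2}{\alpha^4\sigma}. \tag{5}$$
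*The same $\alpha$ serves all rank-$r$ coefficients sufficiently close to $A^\star$.*

The design condition covers the dependent Gaussian samples of Wang et al. (2025). Since $n_\star\ge d\theta$, the thresholds in Theorems 1 and 2 differ by a factor of at most $1+r/d$. They coincide for $r=1$. For example, if $r=1$, $V_1=I_m/\sqrt m$ and $d=m^2$, then exactly $2\sqrt d=2p^{1/3}$ samples are needed.

The next theorem makes $\alpha$ explicit and gives the rate.

**Theorem 3 (Oracle rate).** *Let $X$ be standard Gaussian and $n\ge C(rm+d\psi_{\rm tr})$. With probability at least $0.99$, we have $L\le C(1+p/n)$, the conclusions of Theorem 2 at $A^\star$ hold with $\alpha=10^{-4}/(\sqrt rL)$, and*
$$c\,\frac{r(d+mq-r)}n\le\operatorname{tr}J^{-1}\le C\,\frac{r(d+mq-r)}n .$$

For fixed $a$, a signal-to-noise ratio polynomial in $n$, $p$ and $q$ therefore gives the degrees-of-freedom rate, even when $n\ll d$.

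#### 4.2.3. Convex Regularization

A *convex spectral estimator* is any minimizer, with finite value, of $f(\mathfrak X(A))+R(A)$. Here $R$ is finite, convex, depends only on the singular values, and has $0$ as its only minimizer. The fit term $f$ is arbitrary and may encode a constraint. Both $f$ and $R$ may depend on the data.

**Theorem 4 (Convex threshold).** *Let $X$ be standard Gaussian.*

*(i) If $n+rm\le d\psi/2500$, then with probability at least $0.99$ every convex spectral estimator satisfies, for every $E$,*
$$\|\widehat A-A^\star\|_F>\sigma\min\{1,\sqrt\psi\}/10 .$$
*The same event serves all coefficients with column space $\operatorname{col}U$ and overlap at least $\psi$.*

*(ii) If $n\ge C(rm+d\psi)$, then with probability at least $0.99$, $A^\star$ is the unique minimizer of $\|A\|_*$ subject to $\mathfrak X(A)=\mathfrak X(A^\star)$.*

Since $n\ge rm$ is necessary by Theorem 1, the convex threshold has order $rm+d\psi$ for every coefficient.

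### 4.3. The Largest Possible Gap

For $k\ge2$, take
$$d=k^3,\qquad m=2k,\qquad q=k(k+1),\qquad r=2k+1,\qquad p=2k^4.$$
Divide the columns of an $m\times q$ matrix into blocks $0,\dots,k$ of width $k$. Divide its rows into an upper and a lower half.

- For $1\le l\le k$, let $V_l$ have the entry $1/\sqrt2$ in position $(l,1)$, and the matrix $I_k/\sqrt{2k}$ in the upper half of block $l$.
- For $0\le l\le k$, let $V'_l$ have the matrix $I_k/\sqrt k$ in the lower half of block $l$.

All other entries are zero. These $r$ matrices have unit norm and disjoint supports. Let $A^\star$ have them as right singular vectors, with singular value $\sigma$ for each $V_l$ and $k\sigma$ for each $V'_l$. The left singular vectors are arbitrary.

**Corollary 5 (Sharp gap).** *For every coefficient, $rm+d\psi\le(1+\sqrt p)\,n_\star$.*

*For the coefficient just constructed, fix $a$ and let $k$ be large. Suppose that $X$ is standard Gaussian, the noise is Gaussian of level $0<\eta\le\sigma/p^4$, and $C\sqrt p\le n\le cp$. With probability at least $0.9$:*

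*(i) the minimizers of (2) with $\lambda=C\sqrt p\,\eta$ are oracle estimators, with squared error at most $C\eta^2\dim T/n$;*

*(ii) every convex spectral estimator has error at least $\sigma/10$;*

*(iii) the error is still at least $\sigma/60$ if the responses are whitened by $(Y^\top Y)^{-1/2}$ before the convex fit and the result is transformed back.*

Deleting the first response lowers the overlap of this coefficient to at most $3/k$. By Theorem 4, adding that single response therefore raises the noiseless sample size of the nuclear norm from order $\sqrt p$ to order $p$.

## 5. Conclusions and Future Work

For strong signals, the sample size for the oracle property is governed by the density $\theta$. Under Gaussian design, convex spectral penalties are governed by the overlap $\psi$, and the largest gap between the two has order $\sqrt p$.

Three questions remain. We have not optimized the signal strength in Theorem 3. We do not show that a polynomial-time method reaches order $n_\star$ for every coefficient. Finally, our separation does not cover convex programs that search over general transformations of the responses.

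## A. Proofs of the Theoretical Results

### A.1. Basic Facts

We use three standard facts about a standard Gaussian $G\in\mathbb R^{n\times j}$ (see Davidson & Szarek, 2001).

- Each of the bounds $\|G\|\le\sqrt n+\sqrt j+t$ and $\sigma_j(G)\ge\sqrt n-\sqrt j-t$ fails with probability at most $e^{-t^2/2}$.
- A 1-Lipschitz function of $G$ exceeds its median by $t$ with probability at most $e^{-t^2/2}$.
- For fixed $M$, the Chevet–Gordon inequality gives $\mathbb E\|GM\|\le\sqrt n\|M\|+\|M\|_F$.

For $W\in\mathbb R^{d\times j}$, put $X_W=X(W\otimes I_m)$. Then $\mathfrak X(WB)=X_W\bar B$.

*Proof of (3).* Taking $Z$ to be the row space of $V_1$ gives $\theta\ge1/m$. Computing $\Psi$ in an orthonormal basis that extends one of $\mathcal V_Z$ gives $\dim\mathcal V_Z\le\operatorname{tr}(\Psi P_Z)\le\psi\dim Z$. For a unit vector $z$, the matrix $K_z=I_m\otimes z$ has $m$ orthonormal columns. Hence $z^\top\Psi z=\|V^\top K_z\|_F^2\le\min\{r,m\}$. ∎

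We also need two facts about $T$. For $H=UB+WV^\top\in T$ with $U^\top W=0$, define
$$\Phi(H)=(U+W\Sigma^{-1})(\Sigma V^\top+B)=A^\star+H+W\Sigma^{-1}B. \tag{6}$$
This tensor has rank at most $r$. Its last term is even in $H$ and has Frobenius norm at most $\|H\|_F^2/(2\sigma)$.

Next, let $A=\Pi A$ for an orthogonal projection $\Pi$ of rank $r$. Put $\Delta=A-A^\star$ and $s=\|\Pi-P_U\|=\|(I-\Pi)P_U\|$. Then
$$P_{T^\perp}\Delta=(I-P_U)\Pi\,\Delta(I-P_V),\qquad \|P_{T^\perp}\Delta\|_F\le s\|\Delta\|_F. \tag{7}$$
Suppose $\|\mathfrak X(H)\|_F\ge\beta\sqrt n\|H\|_F$ on $T$. Then $\beta\le\sqrt L$, and (7) gives
$$\|\mathfrak X(\Delta)\|_F\ge(\beta-2s\sqrt L)\sqrt n\,\|\Delta\|_F. \tag{8}$$

### A.2. Proof of Theorem 1

Let $Z$ attain $\theta$. The tensors $H\in T$ for which the rows of $\bar H$ lie in $Z$ form a space of dimension at least
$$rm\dim Z+(d-r)\dim\mathcal V_Z>n\dim Z .$$
The map $\mathfrak X$ sends this space into $\mathbb R^n\otimes Z$. Hence some unit $H_0\in T$ has $\mathfrak X(H_0)=0$. By (6), the tensors $A_\pm=\Phi(\pm tH_0)$ prove (i). They have rank exactly $r$ because their distance from $A^\star$ is at most $5t/4<\sigma$.

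For (ii), choose $b>0$ with $\Pr(\|X\|\le b)\ge1/2$, and put $t^2=\eta\sigma/b$. Use the prior $\Phi(H)$, with $H$ uniform on the sphere of radius $t$ in $T$. For small $\eta$, it is supported in the given neighborhood.

Fix $X$ with $\|X\|\le b$. Let $H'$ be the reflection of $H$ in $H_0^\perp$, which has the same law as $H$. By (6), the mean responses under $\Phi(H)$ and $\Phi(H')$ differ by at most $bt^2/\sigma=\eta$. The two data laws are thus within total variation $1/2$. Also,
$$\|\Phi(H)-\Phi(H')\|_F^2\ge2\langle H,H_0\rangle^2-t^4/\sigma^2 .$$
By Le Cam's two-point bound, the average of the two risks is at least one eighth of the left side. Averaging over $H$ and $X$, the Bayes risk is at least $\frac1{16}(2t^2/\dim T-t^4/\sigma^2)=\Omega(\eta)$. ∎

### A.3. Proof of Theorem 2

**Lemma 1.** *Suppose that every $A$ of rank at most $r$ satisfies*
$$\|\mathfrak X(A-A^\star)\|_F\ge\alpha\sqrt n\,\min\{\|A-A^\star\|_F,\sigma\}. \tag{9}$$
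*Under (4), the minimizers of (2) exist, are exactly the oracle estimators, and satisfy (5).*

*Proof.* Applying (9) to $\Phi(tH)$ as $t\to0$ gives $J\succeq n\alpha^2I$. In particular $\alpha\le\sqrt L$, so $\sigma\ge\nu$ and $F(A^\star)=\xi^2/2+r\rho_\infty$.

If $A$ has rank at most $r$ and $\mathcal L(A)\le\mathcal L(A^\star)$, then $\|\mathfrak X(A-A^\star)\|_F\le2\sqrt n\,\xi$. Since $2\xi\le\alpha\sigma/8$, (9) gives $\|A-A^\star\|_F\le2\xi/\alpha$. So oracle estimators exist, have rank $r$, and satisfy the first bound in (5).

Now take any $A$ with $F(A)\le F(A^\star)$. Since $\xi^2/2<\rho_\infty\le\nu^2$, its penalty is at most $(r+1)\rho_\infty$ and its loss is at most $(r+1)\nu^2$.

Suppose $\sigma_r(A)<\nu$. Concavity gives $\rho_\lambda(t)\ge\rho_\infty t/\nu$ on $[0,\nu]$, so $\|A-A_{[r-1]}\|_F^2\le(r+1)\nu^2$. Hence
$$\frac{\|\mathfrak X(A_{[r-1]}-A^\star)\|_F}{\sqrt n}\le\xi+\sqrt{2(r+1)}\,\nu+\sqrt{L(r+1)}\,\nu<4\sqrt{rL}\,\nu\le\alpha\sigma .$$
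This contradicts (9), because $\|A_{[r-1]}-A^\star\|_F\ge\sigma$.

Thus the first $r$ singular values cost $r\rho_\infty$. The loss and the remaining penalty sum to at most $\xi^2/2<\rho_\infty$, so the remaining singular values are below $\nu$. With $b=\|A-A_{[r]}\|_F$, they cost at least $\lambda b/2$. It follows that $b\le\xi^2/\lambda$ and
$$\mathcal L(A_{[r]})-\mathcal L(A)\le\sqrt L\,\xi b+Lb^2/2\le9\lambda b/32 .$$
Therefore $F(A)\ge\mathcal L(A_{[r]})+r\rho_\infty$, with strict inequality unless $b=0$. Every tensor of rank at most $r$ has $F\le\mathcal L+r\rho_\infty$. The two sets of minimizers therefore coincide.

Finally, let $\Delta=\widehat A-A^\star$ and $s=2\xi/(\alpha\sigma)$. Let $\widehat P,\widehat Q$ project onto the column and row spaces of $\widehat A$. Since $(I-\widehat P)A^\star=-(I-\widehat P)\Delta$, we have $\|\widehat P-P_U\|\le s$. Likewise $\|\widehat Q-P_V\|\le s$.

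Put $\Gamma=\mathfrak X^*(Y-\mathfrak X(\widehat A))$. Stationarity gives $\Gamma=(I-\widehat P)\Gamma(I-\widehat Q)$, so $\|P_T\Gamma\|_F\le2s\|\Gamma\|_F\le2sn\sqrt L\,\xi$. Moreover,
$$J(\Delta^{\rm lin}-P_T\Delta)=P_T\Gamma+P_T\mathfrak X^*\mathfrak X(P_{T^\perp}\Delta).$$
Using (7), we obtain
$$\|\Delta-\Delta^{\rm lin}\|_F\le\frac{2s\sqrt L\,\xi}{\alpha^2}+\frac{2sL\xi}{\alpha^3}+\frac{2s\xi}{\alpha}\le\frac{12L\xi^2}{\alpha^4\sigma}.\qquad∎$$

The next lemma is a dimension count, in the spirit of Eldar et al. (2012).

**Lemma 2.** *If $n>rm+(d-1)\theta$, then almost every $X$ has two properties:*

*(i) $\mathfrak X$ is injective on $T$;*

*(ii) $\operatorname{rank}[X_{U'},X\bar A^\star]>rm$ for every $U'\in\mathbb R^{d\times r}$ with orthonormal columns and $\operatorname{col}U'\ne\operatorname{col}U$.*

*Proof.* Let $D$ have rank $j\ge1$ and rows in $\mathcal V$. Taking $Z$ to be the row space of $\bar D$ shows that $h=\operatorname{rank}\bar D\ge j/\theta$.

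If also $U'^\top D=0$, then $[U'\otimes I_m,\bar D]$ has rank $rm+h$. The designs satisfying
$$\operatorname{rank}[X_{U'},X\bar D]\le rm \tag{10}$$
therefore form an algebraic set of codimension $(n-rm)h>(d-1)j$.

We apply this to two families of pairs $(\operatorname{col}U',D)$.

- In the first, $U'=U$ and $D\in T_2$ has rank $j$. These are the $(d-r)\times r$ matrices of rank $j$, a family of dimension at most $j(d-j)$.
- In the second, $\operatorname{col}U'$ meets $\operatorname{col}U$ in dimension $r-j$, and $D=(I-P_{U'})A^\star$, which has rank $j$. This family has dimension at most $j(r-j)+j(d-r)=j(d-j)$.

In both cases the codimension exceeds the dimension of the family. The designs satisfying (10) for some member thus form a semialgebraic set of dimension less than $np$, which has measure zero.

Outside these sets, the second family gives (ii). The first shows that $\mathfrak X(UB+D)=0$ with $D\in T_2$ forces $D=0$. Then $B=0$, since $X_U$ is injective for almost every $X$. ∎

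*Proof of Theorem 2.* Condition (9) is invariant under scaling. By Lemma 1, it suffices to prove it with one $\alpha$ on a neighborhood of $A^\star$. Suppose this fails for a design as in Lemma 2. Then there are rank-$r$ tensors $A_i^\star\to A^\star$ and tensors $A_i=U_iB_i$ that violate (9) at $A_i^\star$ with $\alpha=1/i$. Here $U_i$ has $r$ orthonormal columns. Pass to a subsequence with $U_i\to U'$.

We have $X\bar A_i\to X\bar A^\star$ and $\operatorname{rank}[X_{U_i},X\bar A_i]\le rm$. The limit also has rank at most $rm$, so $\operatorname{col}U'=\operatorname{col}U$ by Lemma 2(ii). Now apply (8) at $A_i^\star$. There $s\to0$, while $\beta$ stays bounded away from zero by Lemma 2(i) and continuity of the tangent spaces. This contradicts the violation of (9). ∎

### A.4. Proof of Theorem 3

**Lemma 3.** *Let $\mathcal W\subseteq\mathbb R^{m\times q}$ have dimension $r\le d$ and overlap $\psi'$. Let $G\in\mathbb R^{n\times d'm}$ be standard Gaussian, where $d'\le d$ and $n\ge C(m+d\psi')$. With probability at least $0.999$, every $D\in\mathbb R^{d'\times mq}$ with rows in $\mathcal W$ satisfies*
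$$\tfrac12\sqrt n\|D\|_F\le\|G\bar D\|_F\le2\sqrt n\|D\|_F .$$

*Proof.* Fix an orthonormal basis of $\mathcal W$. Let $C_b\in\mathbb R^{r\times q}$ collect the $b$-th rows of its members. Then $\sum_bC_bC_b^\top=I_r$ and $\|\sum_bC_b^\top C_b\|=\psi'$. In this basis, the map $D\mapsto G\bar D$ is
$$S=\sum_{b=1}^mG_b\otimes C_b^\top,$$
with independent standard Gaussian $G_b\in\mathbb R^{n\times d'}$.

Put $k=2\lceil\sqrt d\,\rceil$ and $h=Kk$, where $K$ is a large absolute integer. Since $\psi'\ge1/m$, we have $n\ge2C\sqrt d\ge10h$. By adding columns, we may assume that $k$ divides $d'$ and $d'\le3d$. By deleting rows for the lower bound and adding rows for the upper bound, we may assume that $h$ divides $n$. This changes $n$ by at most ten percent, so it suffices to prove $\|S^\top S/n-I\|\le1/2$.

Cut each $G_b$ into $h\times k$ blocks. This writes $S=\sum_\iota\Xi_\iota\otimes B_\iota$, where the $\Xi_\iota$ are independent copies of a standard Gaussian $\Xi\in\mathbb R^{h\times k}$ and $B_{(s,t,b)}=e_se_t^\top\otimes C_b^\top$. We have
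$$\sum_\iota B_\iota^\top B_\iota=\frac nhI_{rd'/k},\qquad \Big\|\sum_\iota B_\iota B_\iota^\top\Big\|=\frac{d'\psi'}k\le\frac nh .$$
Wick's formula gives
$$\mathbb E\operatorname{tr}(S^\top S-nI)^k=\sum_\pi w_\pi\sum_{\iota\sim\pi}\operatorname{tr}\big(B_{\iota_1}^\top B_{\iota_2}\cdots B_{\iota_{2k-1}}^\top B_{\iota_{2k}}\big).$$
Here $\pi$ ranges over pairings of $\{1,\dots,2k\}$ containing no pair $\{2i-1,2i\}$, and $\iota\sim\pi$ means that paired indices agree. The weights $w_\pi$ are nonnegative and sum to $\mathbb E\operatorname{tr}(\Xi^\top\Xi-hI)^k$. By the Gaussian singular value bounds, this sum is at most $k(C_0\sqrt{hk})^k$ for an absolute constant $C_0$.

The pairing inequality of Buchholz (2001) bounds the absolute value of each inner sum by
$$\max\Big\{\operatorname{tr}\Big(\sum_\iota B_\iota^\top B_\iota\Big)^k,\ \operatorname{tr}\Big(\sum_\iota B_\iota B_\iota^\top\Big)^k\Big\}\le\frac{rd'}k\Big(\frac nh\Big)^k .$$
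Since $k$ is even, Markov's inequality bounds the failure probability by $rd'(2C_0/\sqrt K)^k$. As $rd'\le e^{2k}$, this is below $10^{-4}$ for large $K$. ∎

When $n<d$, the design has rank-one tensors in its kernel. The next lemma bounds the number of poorly measured directions, and takes the place of restricted isometry.

**Lemma 4.** *Let $X$ be standard Gaussian and $n\ge Crm$. With probability at least $0.999$, the following holds for every $0\le j\le r$ and every subspace $\mathcal U\supseteq\operatorname{col}U$ of dimension $r+j$. The inequality $\|Xx\|\ge\sqrt n\|x\|/8$ holds on a subspace of $\mathcal U\otimes\mathbb R^m$ of codimension at most $C_1jd/n$, where $C_1$ is absolute.*

*Proof.* The case $j=0$ is the Gaussian singular value bound. Let $j\ge1$ and $t=C_2\sqrt{jd}$, with $C_2$ large.

For fixed $W\in\mathbb R^{d\times j}$ with $\|W\|\le1$, consider the Frobenius distance from $X_W$ to $\{M:\|M\|\le2\sqrt n\}$. For fixed $O\in\mathbb R^{d\times j}$ such that $[U,O]$ has orthonormal columns, consider the distance from $X_{[U,O]}$ to $\{M:\sigma_{\min}(M)\ge\sqrt n/2\}$. Both are 1-Lipschitz functions of $X$ with median zero.

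The sets of such $W$ and $O$ have $1/16$-nets in spectral norm of size at most $33^{jd}$. By a union bound, with the stated probability both distances are at most $t$ on these nets, for all $j$.

Let $\mathcal K=\{M+M':\|M\|\le2\sqrt n,\ \|M'\|_F\le t\}$. This is the unit ball of a norm, so the usual net argument gives $X_W\in2\|W\|\mathcal K$ for all $W$. Approximating any $O$ by its net point now yields
$$X_{[U,O]}=M+M',\qquad \sigma_{\min}(M)\ge\sqrt n/4,\qquad \|M'\|_F\le2t .$$
At most $256t^2/n$ singular values of $M'$ exceed $\sqrt n/8$. Restrict to the orthogonal complement of their right singular vectors. ∎

Let $P$ attain $\psi_{\rm tr}$, and put $A^\circ=A^\star\circ P$. This tensor has column space $\operatorname{col}U$, row space $\mathcal V^\circ=\mathcal VP$, and $\sigma_r(A^\circ)\ge\sigma/\sqrt2$. Choose an orthonormal basis of $\mathcal V$ whose images in $\mathcal V^\circ$ are orthogonal. Normalizing these images shows that $\mathcal V^\circ$ has overlap at most $2\psi_{\rm tr}$.

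**Lemma 5.** *Let $n\ge C(rm+d\psi_{\rm tr})$ and $\alpha=10^{-4}/(\sqrt rL)$. Suppose $X$ satisfies the conclusions of Lemma 3 for $\mathcal V^\circ$ and of Lemma 4. Let $A=\Pi A$, where $\Pi$ is an orthogonal projection of rank $r$. If*
$$\varepsilon:=\|\mathfrak X(A-A^\star)\|_F/\sqrt n\le\alpha\sigma,$$
*then $\|\Pi-P_U\|\le1/(56L)$.*

*Proof.* Put $D=(I-\Pi)A^\circ$ and $t_j=\|D-D_{[j]}\|_F$. We claim that, for $1\le j\le r$,
$$\sqrt2\,t_j/\sigma\le1/(16\sqrt L)\quad\Longrightarrow\quad t_{\lfloor j/10^4\rfloor}\le50(\varepsilon+t_j). \tag{11}$$

The rows of $D'=D-D_{[j]}$ lie in $\mathcal V^\circ$. Hence $D'=MA^\circ$ for a matrix $M$ with $\|M\|\le1/(16\sqrt L)$. Consider
$$H=A\circ P-A^\circ+D'=(A\circ P-\Pi A^\circ)-D_{[j]} .$$
Lemma 3 gives $\|X\bar H\|_F\le\sqrt n(\varepsilon+2t_j)$.

The columns of $H$ lie in $\mathcal U'=\operatorname{col}\Pi+\operatorname{col}D_{[j]}$, which has dimension at most $r+j$. Since $(I-M)A^\circ=\Pi A^\circ+D_{[j]}$, the space $(I-M)^{-1}\mathcal U'$ contains $\operatorname{col}U$. Apply Lemma 4 to this space, and map the resulting subspace by $(I-M)\otimes I_m$. As $\|X\|\|M\|\le\sqrt n/16$, we get $\|Xx\|\ge\sqrt n\|x\|/17$ on a subspace of $\mathcal U'\otimes\mathbb R^m$ of codimension at most $C_1jd/n$.

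Let $Z\subseteq\mathbb R^q$ be the preimage of that subspace under $\bar H$. It has codimension at most $C_1jd/n$, and $\|\bar HP_Z\|_F\le17(\varepsilon+2t_j)$. Since $(I-\Pi)H=-D_{[j]}$, it follows that
$$\|\bar DP_Z\|_F\le35(\varepsilon+t_j).$$

On $\mathcal V^\circ$, the quadratic form $B\mapsto\|B(I-P_Z)\|_F^2$ has trace at most $2\psi_{\rm tr}C_1jd/n\le j/(2\cdot10^4)$. So at most $\lfloor j/10^4\rfloor$ of its eigenvalues exceed $1/2$. Expand $D=\sum_lw_l\otimes B_l$ in an orthonormal eigenbasis. Then
$$\|\bar DP_Z\|_F^2=\sum_l\|w_l\|^2\|B_lP_Z\|_F^2\ge\tfrac12\,t_{\lfloor j/10^4\rfloor}^2 .$$
This proves (11).

Start from $t_r=0$ and iterate. After $i$ steps the bound is $100^i\varepsilon$, and the index reaches $0$ within $1+\log_{10^4}r$ steps. Every bound is thus at most $100\sqrt r\,\varepsilon\le\sigma/(100L)$, so the hypothesis of (11) holds throughout. Finally, $\|\Pi-P_U\|\le\sqrt2\,t_0/\sigma\le1/(56L)$. ∎

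*Proof of Theorem 3.* Let $U_\perp$ be an orthonormal basis of $(\operatorname{col}U)^\perp$. Let $N$ be an orthonormal basis of $(\operatorname{col}X_U)^\perp$, chosen as a function of $X_U$. Given $X_U$, the matrix
$$G=N^\top X_{U_\perp} \tag{12}$$
is standard Gaussian with $n'=n-rm\ge n/2$ rows.

With probability at least $0.99$, all of the following hold:

- The singular values of $X_U$ lie in $[\sqrt n/2,2\sqrt n]$, and $L\le C(1+p/n)$.
- Lemma 3 holds on $\mathcal V^\circ$ for both $X$ and $G$, and Lemma 4 holds.
- $\operatorname{tr}J\le10^3n\dim T$. This follows from Markov's inequality, since $\mathbb EJ=nI$.

For $H=UB+D$ with $D\in T_2$, we then have
$$\|\mathfrak X(H)\|_F\ge\|N^\top X\bar D\|_F\ge\|N^\top X\bar DP\|_F\ge\sqrt n\|D\|_F/4. \tag{13}$$
Also, $\sqrt n\|B\|_F/2\le\|\mathfrak X(H)\|_F+\sqrt{nL}\|D\|_F$. Together these show that (8) applies with $\beta=1/(14\sqrt L)$.

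Let $A$ have rank at most $r$, and define $\varepsilon$ as in Lemma 5. If $\varepsilon>\alpha\sigma$, then (9) is immediate. Otherwise Lemma 5 and (8) give $\varepsilon\ge\|A-A^\star\|_F/(28\sqrt L)$, which again implies (9). Lemma 1 therefore applies.

It remains to bound $\operatorname{tr}J^{-1}$. Let $S_i$ be the restriction of $\mathfrak X$ to $T_i$. By (13), the Schur complement $\Omega=S_2^\top(I-S_1S_1^+)S_2$ satisfies $\Omega\succeq nI/16$. Block inversion gives
$$\operatorname{tr}J^{-1}=\operatorname{tr}(S_1^\top S_1)^{-1}+\operatorname{tr}\Omega^{-1}+\|S_1^+S_2\Omega^{-1/2}\|_F^2\le\frac{16\dim T}n+\frac{64\operatorname{tr}J}{n^2}.$$
The lower bound follows from $\operatorname{tr}J^{-1}\ge(\dim T)^2/\operatorname{tr}J$. ∎

### A.5. Proof of Theorem 4

**Part (i).** Put $b=\sqrt{d\psi}/50$, so that $2\le n+rm\le b^2\le p/2500$. With probability at least $1-2e^{-9}$, we have $\|X_U\|\le5b$ and $\sigma_n(X)\ge\sqrt p/2$. On this event, every $H\in\mathbb R^{d\times m}$ in the span of the covariates satisfies
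$$\|P_UH\|_F\le\tfrac15\sqrt{\psi/m}\,\|H\|_F. \tag{14}$$
The rest of the proof is deterministic. Since (14) remains true when $\psi$ increases, this also gives the stated uniformity.

Let $\delta=\min\{1,\sqrt\psi\}/10$, and suppose $\|\widehat A-A^\star\|_F\le\delta\sigma$. The estimator minimizes $R$ on $\widehat A+\ker\mathfrak X$. Hence some subgradient $\Gamma\in\partial R(\widehat A)$ lies in the range of $\mathfrak X^*$. It is nonzero, because $\widehat A\ne0$.

A matrix and any subgradient at it of a unitarily invariant convex function have a simultaneous ordered singular value decomposition (Lewis, 1995). Let $\widehat P,\widehat Q$ project onto the first $r$ left and right vectors of this decomposition, and let $g=\sigma_r(\Gamma)$. Since $\|\widehat A_{[r]}-A^\star\|_F\le2\delta\sigma$,
$$\|P_U(I-\widehat P)\|_F\le2\delta,\qquad \|P_V(I-\widehat Q)\|_F\le2\delta .$$

Let $z$ be a unit top eigenvector of $\Psi$. The matrix $H=\Gamma K_z$ lies in the span of the covariates. Put $x=\|\widehat PH\|_F$. Then
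$$x\ge g\|\widehat QK_z\|_F\ge g(\sqrt\psi-2\delta)\ge0.8\,g\sqrt\psi,\qquad \|(I-\widehat P)H\|\le g .$$
These bounds give
$$\|P_UH\|_F\ge\sqrt{1-4\delta^2}\,x-2\delta g\ge0.65\,x .$$
On the other hand, (14) gives
$$\|P_UH\|_F\le\tfrac15\sqrt{\psi/m}\,(x+g\sqrt m)\le0.45\,x .$$
So $x=g=0$. Then $\Gamma=\widehat P\Gamma$, which implies $\|P_U\Gamma\|_F\ge0.9\|\Gamma\|_F$. But applying (14) to each response slice of $\Gamma$ gives $\|P_U\Gamma\|_F\le0.2\|\Gamma\|_F$. This contradicts $\Gamma\ne0$.

**Part (ii).** We use the certificate criterion of Candès & Recht (2009). It suffices that $\mathfrak X$ be injective on $T$ and that the range of $\mathfrak X^*$ contain $UV^\top+H$ for some $H\in T^\perp$ with $\|H\|<1$.

Use $N$, $G$ and $n'$ from (12), and write $\mathcal G(D)=G\bar D$. Identify $T_2$ with the $(d-r)\times mq$ matrices whose rows lie in $\mathcal V$. On this space, put $\Omega(D)=\mathcal G^*\mathcal G(D)P_V$. By Lemma 3, the event
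$$\mathcal E=\{\sigma_{\min}(X_U)\ge\sqrt n/2,\ \ \Omega\succeq n'I/4\}$$
has probability at least $0.998$. On $\mathcal E$, the map $\mathfrak X$ is injective on $T$.

Let $\mathsf V\in\mathbb R^{rm\times q}$ stack $V_1,\dots,V_r$. Define $\Lambda_0$, $H_0$, $D$ and $H_1$ by
$$\Lambda_0=X_U(X_U^\top X_U)^{-1}\mathsf V,\quad \bar H_0=X_{U_\perp}^\top\Lambda_0,\quad D=n'\Omega^{-1}(H_0P_V),\quad H_1=\mathcal G^*\mathcal G(D)/n' .$$
Then
$$\mathfrak X^*(\Lambda_0-NG\bar D/n')=UV^\top+U_\perp(H_0-H_1),\qquad (H_0-H_1)P_V=0 .$$
It remains to bound $\|H_0\|+\|H_1\|$.

Condition on $X_U$ and $G$, on the event $\mathcal E$. We have $\|\Lambda_0\|_F^2\le4r/n$ and $\|\Lambda_0\|^2\le4\psi/n$. Since $N^\top\Lambda_0=0$, the rows of $H_0$ are conditionally independent with law $N(0,I_m\otimes\Lambda_0^\top\Lambda_0)$. The Chevet–Gordon inequality gives
$$\mathbb E\|H_0\|\le2\sqrt{rm/n}+2\sqrt{d\psi/n}.$$

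Conditionally, $D$ is centered Gaussian on $T_2$ with covariance at most $(64\psi/n)I$. By Jensen's inequality, $\mathbb E\|H_1\|$ can only increase if we replace $D$ by $8\sqrt{\psi/n}\,WV^\top$, with $W$ standard Gaussian and independent of $G$.

Now fix $W$ instead, and put $D'=WV^\top$. Then $\|D'\|_F\le\sqrt r\|W\|$ and $\|\bar D'\|\le\sqrt\psi\|W\|$. Gaussian decoupling with an independent copy $\widetilde{\mathcal G}$, followed by two applications of Chevet–Gordon, gives
$$\mathbb E\|\mathcal G^*\mathcal G(D')-n'D'\|\le2\,\mathbb E\|\widetilde{\mathcal G}^*\mathcal G(D')\|\le2\big(\sqrt{rmn'}+\sqrt{d\psi n'}+\sqrt{rd}\big)\|W\| .$$
Because $2\sqrt{rd}\le rm+d\psi$, the right side is at most $n'\|W\|$. Since $\mathbb E\|W\|\le2\sqrt d$, we obtain $\mathbb E[\|H_1\|\mathbf 1_{\mathcal E}]\le32\sqrt{d\psi/n}$. For large $C$, Markov's inequality completes the proof. ∎

### A.6. Proof of Corollary 5

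By (3), $n_\star\ge\max\{rm,d/m\}$ and $\psi\le\min\{r,m\}$. Hence
$$d\psi/n_\star\le\min\{p/m^2,\ m^2\}\le\sqrt p ,$$
which proves the first assertion.

In the example, let $z$ be the first coordinate vector of $\mathbb R^q$. Then $\psi\ge z^\top\Psi z\ge k/2$. The projection $P=I-zz^\top$ keeps at least half of the squared norm of each basis matrix. Their supports are disjoint, so the same holds on all of $\mathcal V$. The matrix $P\Psi P$ is diagonal, with entries at most $3/(2k)$. Therefore
$$rm+d\psi_{\rm tr}\le7k^2\le5\sqrt p,\qquad d\psi\ge p/4 .$$

For (i), Theorem 3 gives $L\le Ck^2$ and $\alpha^{-1}\le Ck^{5/2}$. By Markov's inequality, each of the bounds $\xi\le Ck\eta$ and $\|\Delta^{\rm lin}\|_F^2\le C\eta^2\dim T/n$ then fails with probability at most $0.01$. With $\lambda=C\sqrt p\,\eta$, condition (4) holds once $\sigma\ge Cak^6\eta$. The remainder in (5) is at most $Ck^{14}\eta^2/\sigma$. Since $\sigma\ge k^{16}\eta$ and $\dim T\ge p\ge n$, part (i) follows for large $k$.

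Part (ii) is Theorem 4(i).

For (iii), note that
$$\bar A^{\star\top}\bar A^\star=\sigma^2\Big(kI+\sum_{l=1}^kV_l^\top V_l\Big)$$
has eigenvalues in $[k\sigma^2,2k\sigma^2]$. The singular values of $X_U$ lie in $[\sqrt n/2,2\sqrt n]$, and $\|E\|\le Ck\eta\sqrt n$. So for large $k$, the matrix $M=(Y^\top Y)^{-1/2}$ has condition number at most $6$.

Choose an orthonormal basis $(B_l)$ of $\mathcal V$ for which the $B_lM$ are orthogonal. Test the overlap of $A^\star\circ M$ on $z'=M^{-1}z/\|M^{-1}z\|$. It is at least
$$\sum_l\frac{\|B_lMz'\|^2}{\|B_lM\|_F^2}\ge\frac{z^\top\Psi z}{36}\ge\frac k{72}.$$
The tensor $A^\star\circ M$ has column space $\operatorname{col}U$. For small $c$ and large $k$, the uniform form of Theorem 4(i), at overlap level $k/72$, therefore applies although $M$ depends on the data. The error in whitened coordinates exceeds $\sigma\,\sigma_{\min}(M)/10$. After transforming back, it exceeds $\sigma/60$.

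The failure probabilities of all events used sum to less than $0.1$. ∎
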